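\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.75in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[authoryear,round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Lm}{\Lambda_{\mathrm m}}
\newcommand{\Lo}{\Lambda_{\mathrm o}}
\newcommand{\lalt}{\lambda_{\mathrm{alt}}}

\title{Sharp State-Cost Thresholds in the Repeated Prisoner's Dilemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Players who pay for the memory of their strategies can sustain fewer outcomes as its price rises. We consider the infinitely repeated Prisoner's Dilemma played by deterministic finite automata, with long-run average payoffs and a cost $\lambda$ per state. Muhammad and Joseph (2026) conjectured the exact costs above which only mutual defection survives in Nash and in semi-perfect equilibrium. We prove both conjectures for machines of any size and all payoffs with $T>R>P>S$ and $2R>T+S$. We then determine the threshold of every non-defection equilibrium cycle up to a factor depending only on the stage game. For cycles that mix mutual cooperation and mutual defection, with cooperation share $p/q$ in lowest terms, we obtain the exact threshold when $(p-1)(R-P)\le T-S$, and its leading constant when $p$ and $q-p$ both tend to infinity. As $\lambda\to0$, the number of symmetric Nash equilibrium payoffs is asymptotic to $(29-24\ln2)(R-P)^2/(16\pi^2\lambda^2)$.
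\end{abstract}

\section{Introduction and Motivation}

A strategy that enforces a pattern of play has to keep track of that pattern. If memory is costly, a player may give up some payoff in order to run a smaller machine. Each pattern therefore has a highest price of memory at which it can be an equilibrium.

\citet{mj2026} study this price in the infinitely repeated Prisoner's Dilemma. They compute it for eventual mutual cooperation and for a two-state machine that takes turns at exploitation. They conjecture that no other non-defection equilibrium outlasts both, and that no other non-defection semi-perfect equilibrium outlasts the second.

The difficulty is that a large machine has many ways to react to a deviation. It may restart, repeat part of its routine, or skip ahead. An upper bound on the cost must produce a cheap and profitable reply to every such design.

We construct these replies and prove both conjectures (Proposition~\ref{prop:main}). We also go beyond the two extreme thresholds and estimate the threshold of every non-defection equilibrium cycle. Up to a factor depending on the stage game, it is the poorer player's gain over mutual defection, divided by the denominator of the cycle's outcome frequencies (Propositions~\ref{prop:asym} and~\ref{prop:opp}). For mixtures of mutual cooperation and mutual defection we give an explicit upper bound. It is exact for small numerators (Proposition~\ref{prop:match}) and asymptotically sharp when both outcomes occur many times in the shortest possible cycle (Proposition~\ref{prop:asym}). These estimates tell us how many equilibrium payoffs survive a small cost (Proposition~\ref{prop:count}).

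\section{Related Work}

\citet{rubinstein1986} introduced the machine game with a preference for fewer states, and showed that a semi-perfect equilibrium cycles through either mutual defection or exploitation outcomes. \citet{ar1988} showed that Nash equilibrium machines have equal sizes and that their actions correspond one-to-one in the cycle. Equilibrium payoffs therefore lie on the two diagonals of the payoff matrix. Our Lemmas~\ref{lem:lasso} and~\ref{lem:structure} are versions of their structural results and use their idea of letting one state serve two purposes. We include proofs of the forms we need. These results do not say how large a cost a given payoff can bear.

\citet{cooper1996} and \citet{veelen2019} obtain evolutionary folk theorems with small positive complexity costs. \citet{hs2016} obtain a folk theorem for mixtures of automata as the cost vanishes. The idea of forcing an opponent to spend states on a prescribed sequence goes back to \citet{neyman1985}; see also \citet{neyman1998}. \citet{chen2010} uses sequences with distinguishable positions to show that best responses need many states. Our constructions follow this idea, but must also control responses that save states by accepting a lower payoff.

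The closest work is \citet{mj2026}, whose model we adopt. Their password machine, which opens with defections and restarts after an unexpected action, is the prototype of our reset machines. They support their conjectures by computations with at most three states.

\section{Model and Equilibrium Concepts}

The stage game is
\[
\begin{array}{c|cc}
 & C & D\\\hline
C & R,R & S,T\\
D & T,S & P,P
\end{array}
\qquad\text{with } T>R>P>S \text{ and } 2R>T+S.
\]
A machine $M$ has a finite set of $|M|$ states and an initial state $x_0$. In state $x$ it plays $\sigma(x)\in\{C,D\}$ and, on observing the opponent's action $a$, moves to $\mu(x,a)$. We call $x$ a $C$-state or a $D$-state according to its output. The one-state machines are $M_C$ and $M_D$.

The play of two machines is eventually periodic. Player $i$'s \emph{payoff} $v_i$ is the average stage payoff over the eventual cycle, and their \emph{utility} is $v_i-\lambda|M_i|$, where $\lambda\ge0$.

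\begin{definition}
A pair of machines is a Nash equilibrium (NE) if each maximizes its owner's utility against the other.
\end{definition}

\begin{definition}
A pair is a semi-perfect equilibrium (SPE) if, at every period of its play, the two machines restarted from their current states, with all states retained, form an NE.
\end{definition}

\section{Threshold Results}

\subsection{From extreme thresholds to a threshold for every cycle}

Following \citet{mj2026}, let $\lambda_2$ be the supremum of the costs at which an NE yields $(R,R)$. Let $\lambda_3$ and $\lambda_4$ be the suprema of the costs at which an SPE, respectively an NE, yields a payoff other than $(P,P)$. Their Proposition~4 states that
\[
\lambda_2=\max_{N\in\mathbb Z_{>0}}g(N),\qquad g(N)=\frac{N(R-P)-(T-R)}{N(N+1)}.
\]
Their Proposition~7 gives a pair of two-state machines that alternates between $(C,D)$ and $(D,C)$ and is an SPE whenever
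\[
0<\lambda\le\lalt:=\min\Big\{\frac{T-R}{2},\ \frac{T+S}{2}-P\Big\}.
\]
For $\lambda_3$ and $\lambda_4$ they prove the upper bounds $\max\{0,(T+S)/2-P\}$ and $R-P$.

\begin{proposition}[Exact values of $\lambda_3$ and $\lambda_4$]\label{prop:main}
For all $T>R>P>S$ with $2R>T+S$,
\[
\lambda_3=\max\{0,\lalt\},\qquad \lambda_4=\max\{\lambda_2,\lalt\}.
\]
\end{proposition}

We deduce this in Section~\ref{sec:main} from bounds on individual cycles. Throughout, $p/q\in(0,1]$ is in lowest terms. A cycle is \emph{matching with share $p/q$} if that fraction of its outcomes are $(C,C)$ and the rest are $(D,D)$. It is \emph{opposing with share $p/q$} if that fraction are $(D,C)$ and the rest are $(C,D)$.

Let $\Lm(p/q)$ and $\Lo(p/q)$ be the suprema of the positive costs at which an NE has such a cycle. Define $\Lo^*(p/q)$ in the same way for opposing cycles in SPE. An empty supremum is $0$.

\subsection{Best responses and the structure of equilibria}

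The \emph{response graph} of $M$ has an edge $x\to\mu(x,a)$ for each state $x$ and action $a$. Its weight is the responder's payoff from playing $a$ against $\sigma(x)$. A \emph{lasso} is a walk from $x_0$ stopped at the first repeated state. It consists of a possibly empty \emph{tail} and a simple cycle. Its \emph{length} is its number of edges and its \emph{value} is the mean weight of its cycle. A lasso of maximal value is \emph{optimal}.

\begin{lemma}[Following a lasso]\label{lem:lasso}
No response earns more than the value of an optimal lasso. The value of a lasso of length $L$ is earned by a response with $L$ states. If the lasso uses the same action at a $C$-state and at a $D$-state, then $L-1$ states suffice.
\end{lemma}
\begin{proof}
The eventual closed walk of any response decomposes into reachable simple cycles, and each is the cycle of a lasso. This gives the first claim. For the second, use one state for each edge of the lasso. In the last case, two of these states have the same output and receive different inputs during play. They can be merged into one state that keeps both of the transitions in use.
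\end{proof}

Call a lasso \emph{matching} if its action at every state equals that state's output, and \emph{opposing} if it always differs.

\begin{lemma}[Structure of equilibria]\label{lem:structure}
Consider an NE with $\lambda>0$ and payoff $v\ne(P,P)$.
\begin{enumerate}
\item[(i)] The machines have the same size $n\ge2$, both have $C$-states and $D$-states, and $\lambda(n-1)\le v_i-P$ for each $i$.
\item[(ii)] Each response graph has a unique optimal lasso. It visits all $n$ states, and the play eventually runs around its cycle.
\item[(iii)] The two optimal lassos are both matching or both opposing, and their cycles have the same length.
\item[(iv)] If an optimal lasso has a nonempty tail, the edge at $x_0$ that it does not use is a loop.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:lasso}, each player can earn the maximal payoff with a machine no larger than the opponent's. So the sizes equal a common $n$, each $v_i$ is the maximal payoff, and no response with fewer than $n$ states earns $v_i$. If one machine had constant output, $M_D$ would earn the maximal payoff against it. Then $n=1$ and both machines would be $M_D$, contrary to $v\ne(P,P)$. Since $M_D$ always earns at least $P$, (i) follows.

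By Lemma~\ref{lem:lasso} again, an optimal lasso visits all $n$ states and never uses the same action at a $C$-state and a $D$-state. Hence it is matching or opposing.

Suppose that the matching lasso $\Gamma$ and the opposing lasso $\Gamma'$ of one machine are both optimal. Let $\Gamma''$ take the first edge of $\Gamma'$, which leads to some $y\ne x_0$, and then use edges of $\Gamma$. It is neither matching nor opposing, so it is not optimal. If $\Gamma$ had a nonempty tail, $\Gamma''$ would end in the cycle of $\Gamma$ and be optimal. Thus $\Gamma$ is a cycle, and by symmetry so is $\Gamma'$. Now $\Gamma''$ is a cycle, and the remaining edges of $\Gamma\cup\Gamma'$ form a closed walk through $x_0$ and $y$. Neither has mean above the maximum, and together they have maximal mean. So $\Gamma''$ is optimal, a contradiction.

The optimal lasso is therefore unique, and its cycle is the only simple cycle of maximal mean. The eventual play decomposes into such cycles, which proves (ii).

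The eventual outcomes show that both lassos have the same type. Let $\ell$ be the least period of these outcomes; it divides both cycle lengths. A response can play the actions of the tail and then repeat $\ell$ actions forever. It needs at least $n$ states, so each cycle has length $\ell$. This proves (iii).

Finally, if the unused edge in (iv) led to another state, taking it and then following the optimal lasso would give a second optimal lasso.
\end{proof}

Thus every non-defection equilibrium at positive cost has a matching or opposing cycle. As both machines maximize payoff, the pair remains an equilibrium at all smaller positive costs. By (i), only finitely many pairs occur at costs bounded away from zero, so every positive threshold is attained. Each cycle type therefore occurs exactly at the positive costs up to and including its threshold.

Our lower bounds use one family of machines. Take a word $w_0\cdots w_{n-1}$ over $\{C,D\}$ and an index $0\le m<n$. Extend the word to an infinite sequence $w$ by repeating $w_m\cdots w_{n-1}$. The \emph{reset machine} has states $0,\dots,n-1$, and state $j$ outputs $w_j$. It expects the action $w_j$ in the matching version and the other action in the opposing version. The expected action takes it to $j+1$, or to $m$ if $j=n-1$. The unexpected action resets it to $0$.

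A response \emph{conforms} when it plays the expected action. Let $u$ be the payoff from conforming forever. An \emph{attempt} starts at state $0$ and lasts until the next reset. If it has $t$ conforming periods, we say that it \emph{ends at $t$}, and write $a_t$ for the mean payoff over its $t+1$ periods.

\begin{lemma}[Responses to reset machines]\label{lem:reset}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose an attempt by a response with $s$ states ends at $t$, where $s\le t\le\infty$. Then there is $d\in\{1,\dots,s\}$ such that $w_j=w_{j-d}$ for $s\le j<t$, and $w_t\ne w_{t-d}$ if $t$ is finite.
\item[(ii)] Suppose $a_t\le u$ for all $t<n$. Suppose also that every attempt by a response with $s<n$ states ends at a finite $t$ with $a_t+\lambda(n-s)\le u$. Then no response has utility above $u-\lambda n$ against the machine started at $0$. If $m=0$ and $w$ has least period $n$, the same holds from every starting state.
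\end{enumerate}
\end{lemma}
\begin{proof}
While the response conforms, its input is determined by its output. Its states $z_0,z_1,\dots$ therefore satisfy $z_{j+1}=F(z_j)$ for $j<t$, for a fixed map $F$. Two of $z_0,\dots,z_s$ coincide, say at distance $d$. Then $z_j=z_{j-d}$ for $s\le j\le t$, and comparing outputs gives (i).

The simple cycles of the response graph have means $u$ and $a_t$ with $t<n$. So no response earns more than $u$, which handles responses with at least $n$ states. The payoff of a smaller response is a weighted average of the means of its attempts. Under the last assumption, a response with $s<n$ states cannot conform forever from any state, because its outputs would eventually have period at most $s$. It therefore causes a reset, and the same argument applies.
\end{proof}

\subsection{Partial cooperation in Nash equilibrium: $\Lm$}

A matching cycle with share $p/q$ gives both players $u=P+(p/q)(R-P)$. Define
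\[
b_{N,i}=\frac{NP+iR+T}{N+i+1},\qquad
G_{p,q}(N)=\min\Big\{\frac{u-b_{N,0}}{N+p-1},\ \min_{1\le i<p}\frac{u-b_{N,i}}{p-i}\Big\},
\]
omitting the inner minimum when $p=1$. This quantity is positive for large $N$ and tends to zero, so the maximum below exists.

\begin{proposition}[Threshold for partial cooperation]\label{prop:match}
For every share $p/q$,
\[
\Lm(p/q)\le\max_{N\ge\max\{1,\,q-p\}}G_{p,q}(N).
\]
Equality holds if $(p-1)(R-P)\le T-S$, and in particular if $p\le2$.
\end{proposition}

For $p=q=1$ this is the formula for $\lambda_2$. The number $b_{N,i}$ is the payoff from passing a password of $N$ defections, cooperating $i$ times, and then defecting to trigger a reset. The next lemma shows that no arrangement of states and transitions protects an equilibrium against a deviation this good.

\begin{lemma}[Cheap deviations]\label{lem:cheap}
In an NE with $\lambda>0$ and a matching cycle of payoff $u>P$, suppose a machine has $N$ states with output $D$ and $c$ states with output $C$. Then
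\[
\lambda(N+c-1)\le u-b_{N,0},\qquad \lambda(c-i)\le u-b_{N,i}\quad(0\le i<c).
\]
Moreover, its optimal lasso has a nonempty tail.
\end{lemma}
\begin{proof}
Write $x^+=\mu(x,\sigma(x))$ for the successor of $x$ on the optimal lasso. For a $D$-state put $f(x)=x^+$. For a $C$-state, let $f(x)$ be the first $D$-state reached from $x$ under constant input $D$. It exists because no response earns $T$.

Call $x\to f(x)$ the \emph{default edge} at $x$. It represents one period of payoff $P$ if $x$ is a $D$-state, and one or more periods of payoff $T$ if $x$ is a $C$-state. A $C$-state also has a \emph{cooperating edge} $x\to x^+$, representing one period of payoff $R$. Means of cycles are taken over the periods they represent.

For a set $A$ of $C$-states, let $H_A$ be the graph of all default edges and the cooperating edges at $A$. Let $f_A$ be the map that follows the cooperating edge on $A$ and the default edge elsewhere. Let $\pi(A)$ be the mean of the cycle reached from $x_0$ under $f_A$.

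A response with $N+|A|$ states earns $\pi(A)$. Its states are the $D$-states and the members of $A$. Put $\iota(x)=x$ for these states and $\iota(x)=f(x)$ for the others, and start at $\iota(x_0)$. In a state $x\in A$, the response plays $C$ and moves to $\iota(x^+)$. In a $D$-state $x$, it plays $D$, stays put on input $C$, and moves to $\iota(x^+)$ on input $D$.

Let $Y_A$ be the set of states reachable from $x_0$ in $H_A$. Call $A$ \emph{admissible} if $f_A$ has only one cycle in $Y_A$. Fix $0\le i<c$ and put $\beta=\min\{b_{N,i},u\}$, so that $P<\beta\le R$. The set of all $C$-states is admissible and has $\pi=u$. Choose a smallest admissible $A$ with $\pi(A)\ge\beta$, and let $Z$ be its cycle. Minimality gives $A\subseteq Y_A$. We claim that $|A|\le i$. Suppose instead that $|A|\ge i+1$.

\emph{Step 1: every $x\in A$ lies on the $f_A$-orbit of $f(x)$.} Otherwise $x\notin Z$, and every orbit of $f_{A\setminus\{x\}}$ in $Y_A$ still ends in $Z$. This contradicts minimality.

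\emph{Step 2: $A$ is covered by disjoint cycles of $H_A$, each using the default edge at some member of $A$.} Let $A_0=A\cap Z$, and first suppose it is nonempty. For $x\in A_0$, let $\tau(x)$ and $\tau'(x)$ be the first members of $A_0$ on the $f_A$-orbits of $x^+$ and $f(x)$, respectively. Then $\tau$ permutes $A_0$. Let $W\subseteq A_0$ be a cycle of the map $\tau^{-1}\tau'$.

Since $\tau'$ maps $W$ bijectively onto $\tau(W)$, the map equal to $\tau'$ on $W$ and to $\tau$ elsewhere also permutes $A_0$. It is the first-return map of $f_{A\setminus W}$ to $A_0$. Hence $A_0$ is covered by disjoint cycles of $f_{A\setminus W}$. Each of them meets $W$, since otherwise it would be a cycle of $f_A$ other than $Z$.

Let $X$ be the union of these cycles, or the empty set if $A_0$ is empty. It has the property
\begin{equation}\label{eq:closed}
\text{every member of $A$ on the $f_A$-orbit of a state of $X$ belongs to $X$.}
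\end{equation}
Indeed, such an orbit stays in $X$ until it meets $A_0$, and then stays in $Z$.

If $A\not\subseteq X$, choose $x\in A\setminus X$ whose $f_A$-orbit reaches $Z$ soonest. By Step 1, the default edge at $x$ followed by the $f_A$-orbit back to $x$ is a cycle. By \eqref{eq:closed} it avoids $X$. Adding it to $X$ preserves \eqref{eq:closed}, by the choice of $x$. Repeating this completes the cover.

\emph{Step 3: one of these cycles has mean at least $\beta$.} Together they represent at most $N$ periods of payoff $P$. They also represent at least $i+1$ periods of payoff $R$ or $T$, at least one of which has payoff $T$. Their total excess over $\beta$ is therefore at least
\[
N(P-\beta)+i(R-\beta)+(T-\beta)=(N+i+1)(b_{N,i}-\beta)\ge0.
\]
Let $Z'$ be one of the cycles with mean at least $\beta$.

\emph{Step 4: $A$ is not smallest.} Let $Y'$ be the set of states of $Y_A$ from which $Z'$ is reachable in $H_A$. It contains $x_0$. At each state of $Y'$ choose one edge: the edge of $Z'$ on that cycle, and the first edge of a shortest path to $Z'$ elsewhere. Let $A'$ be the set of states where a cooperating edge was chosen. By Step 2, $A'\subsetneq A$.

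The set $Y'$ is closed under $f_{A'}$. It is also closed under $f$: outside $A$ the default edge is the only edge, and on $A$ we apply Step 1. Thus $Y_{A'}\subseteq Y'$, and every $f_{A'}$-orbit there ends in $Z'$. So $A'$ is admissible and $\pi(A')\ge\beta$. This contradiction proves the claim.

We have found a response with at most $N+i$ states that earns at least $\beta$. Equilibrium requires $u-\beta\ge\lambda(c-i)>0$, so $\beta=b_{N,i}$ and the second inequality follows. For $i=0$ the response always defects and can be replaced by $M_D$, which gives the first. Finally, an empty tail would give $u=(NP+cR)/(N+c)<b_{N,c-1}$, contrary to the case $i=c-1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:match}]
\emph{Necessity.} The cycle of the optimal lasso has at least $p$ states with output $C$ and at least $q-p$ with output $D$. So $c\ge p$ and $N\ge\max\{1,q-p\}$, and Lemma~\ref{lem:cheap} gives $\lambda\le G_{p,q}(N)$.

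\emph{Sufficiency.} Take a maximizing $N$ and $0<\lambda\le G_{p,q}(N)$. Use two copies of the matching reset machine with word $D^NC^p$, where $n=N+p$ and $m=n-q$. Their cycle has share $p/q$. We have $a_t\le P$ for $t<N$, and $a_{N+i}=b_{N,i}<u$ for $0\le i<p$.

Consider an attempt by a response with $s<n$ states, ending at $t$. If $s\le N$, then $t\le N$, since otherwise Lemma~\ref{lem:reset}(i) would give $w_N=w_{N-d}=D$.

If $N<s<n$, then $2\le p<q$ and $w_n=D$. Either $t\le s$, or $w_{s-d}=w_s=C$. In the latter case $w_{j-d}=C$ for $s\le j\le n$, and Lemma~\ref{lem:reset}(i) forces $t=n$.

If $t\le N$, then $a_t\le b_{N,0}\le u-\lambda(n-1)$. If $t=N+i\le s$ with $i\ge1$, then $a_t\le u-\lambda(p-i)\le u-\lambda(n-s)$. If $t=n$, the hypothesis $(p-1)(R-P)\le T-S$ gives
\[
a_n-P=\frac{p(R-P)+S-P}{N+p+1}\le\frac{(R-P)+(T-P)}{N+2}=b_{N,1}-P,
\]
so $a_n\le u-\lambda(p-1)\le u-\lambda(n-s)$. Lemma~\ref{lem:reset}(ii) now shows that the pair is an NE.
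\end{proof}

For large $p$, a response can exploit this machine by cooperating without counting until it sees a defection. Cutting the cooperative phase into pieces of distinct lengths makes that deviation negligible. Define
\[
\varphi(\alpha)=\begin{cases}\alpha,&0\le\alpha\le1/2,\\[2pt] 1-\dfrac1{4\alpha},&1/2\le\alpha\le1.\end{cases}
\]

\begin{proposition}[Order and leading constant]\label{prop:asym}
Fix the stage game, and let $u=P+(p/q)(R-P)$.
\begin{enumerate}
\item[(i)] There is $\kappa>0$ such that $\kappa(u-P)/q\le\Lm(p/q)\le2(u-P)/q$ for every share.
\item[(ii)] For $q\ge2$, we have $\Lm(p/q)\le(R-P)\varphi(p/q)/(q-1)$.
\item[(iii)] Uniformly as $\min\{p,q-p\}\to\infty$,
\[
\Lm(p/q)=(1+o(1))\,\frac{(R-P)\,\varphi(p/q)}{q}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Shift the payoffs and rescale payoffs and costs so that $P=0$ and $R=1$. Then $u=\alpha:=p/q$.

(i) The upper bound follows from Lemma~\ref{lem:structure}(i), since $n\ge\max\{2,q\}$. For the lower bound, use the preceding machine with $N=\lceil4T\rceil q$. We showed, without using the hypothesis on $p$, that attempts by smaller responses end at some $t\le n$. For all $t\le n$ we have $a_t\le(p+T)/N\le\alpha/2$. Lemma~\ref{lem:reset}(ii) thus applies with $\lambda=\alpha/(2n)$, and $n\le(\lceil4T\rceil+1)q$.

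(ii) Put $\nu=1-\alpha$ if $\alpha\le1/2$, and $\nu=\alpha/(4\alpha-1)$ otherwise. Writing $\varphi=\varphi(\alpha)$, we have
\[
\nu\ge\max\{1-\alpha,\,1/3\},\qquad \varphi=\frac{\alpha}{\nu+\alpha}\le\alpha.
\]
Take $N\ge\max\{1,q-p\}$. If $N\ge\nu q$, then
\[
G_{p,q}(N)\le\frac{\alpha}{(\nu+\alpha)q-1}\le\frac{\varphi}{q-1}.
\]
Otherwise $\alpha>1/2$ and $N<\nu q<p$. Since $b_{N,N}>1/2$, the term $i=N$ gives
\[
G_{p,q}(N)\le\frac{\alpha-1/2}{(\alpha-\nu)q}=\frac{\varphi}{q}.
\]
Proposition~\ref{prop:match} now gives (ii).

(iii) Only the lower bound remains. We first note that
\begin{equation}\label{eq:profile}
\frac{\xi}{\nu+\xi}+\varphi\cdot(\alpha-\xi)\le\alpha\qquad(0\le\xi\le\alpha).
\end{equation}
Since $\alpha=\varphi\cdot(\nu+\alpha)$, this is equivalent to $\xi/(\nu+\xi)^2\le\varphi$. If $\alpha\le1/2$, the left side increases on $[0,\alpha]$ and ends at $\alpha=\varphi$. If $\alpha>1/2$, it is at most $1/(4\nu)=\varphi$.

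Fix $\varepsilon>0$ and put
\[
N=\lceil(1+\varepsilon)\nu q\rceil,\qquad J=\min\{q-p,\lfloor p^{1/3}\rfloor\},\qquad \lambda=\frac{\varphi}{(1+2\varepsilon)q}.
\]
Let $p_j=\lfloor p/J\rfloor-j$ for $1\le j<J$, and let $p_J=p-\sum_{j<J}p_j$. As $J^3\le p$, these integers are positive, distinct, and at most $p/J+J^2\le2p/J$. Use two copies of the matching reset machine with word
\[
D^N\,C^{p_1}\,D\,C^{p_2}\,D\cdots D\,C^{p_J},\qquad n=N+p+J-1,\qquad m=n-q.
\]
Here $0\le m\le N-1$, so the cycle has share $p/q$. Since $J\to\infty$ and $N\ge q/3$, the quantities $\lambda J$, $T/N$ and $p/(JN)$ are all $o(\alpha)$, uniformly.

Consider an attempt by a response with $s<n$ states, ending at $t$. If $s\le N$, then $t\le N$ as before, and
\[
a_t+\lambda(n-s)\le\frac TN+\lambda n\le\frac{1+\varepsilon}{1+2\varepsilon}\,\alpha+o(\alpha).
\]

Let $s>N$. We claim that $w_s\cdots w_{t-1}$ contains no block $DC^{p_j}D$. Occurrences of any one such block in $w$ are multiples of $q$ apart. If one were present, the shift $d$ of Lemma~\ref{lem:reset}(i) would be a multiple of $q$. Then $s+1-d\le m\le N-1$, so $w_s=w_{s+1}=D$. This is impossible for $N<s<n$.

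The segment therefore meets at most two runs of $C$. So $t$ is finite, and $w_0\cdots w_{t-1}$ has at most $x+4p/J$ letters $C$, where $x=\min\{s-N,p\}$. An attempt with $t\ge N$ and $c$ such letters has mean at most $(c+T)/(N+c)$, while $a_t\le0$ for $t<N$. Hence
\[
a_t\le\frac{x}{N+x}+\frac{4p/J+T}{N},\qquad n-s\le p-x+J.
\]
Put $\xi=x/q$. Since $\xi\le3\nu$, we have $N+x\ge(1+\varepsilon/4)(\nu+\xi)q$. By \eqref{eq:profile},
\[
a_t+\lambda(n-s)\le\frac{1}{1+\varepsilon/4}\Big(\frac{\xi}{\nu+\xi}+\varphi\cdot(\alpha-\xi)\Big)+o(\alpha)\le\frac{\alpha}{1+\varepsilon/4}+o(\alpha).
\]
The same calculation with $x=p$ and $s=n$ bounds $a_t$ for every $t<n$. Once $\min\{p,q-p\}$ is large, all these bounds are below $\alpha$, and Lemma~\ref{lem:reset}(ii) gives an NE. Let $\varepsilon\to0$.
\end{proof}

\subsection{Exploitation in Nash and semi-perfect equilibrium: $\Lo$ and $\Lo^*$}

In an opposing cycle with share $p/q$, the poorer player earns
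\[
\underline v=S+\frac{\min\{p,q-p\}}{q}(T-S)\le\frac{T+S}{2}.
\]
If $\underline v\le P$, Lemma~\ref{lem:structure}(i) rules out the cycle at every positive cost.

\begin{proposition}[Thresholds for exploitation]\label{prop:opp}
Suppose $\underline v>P$, so that $q\ge2$. Put $K=\lceil2(T-S)/(P-S)\rceil$ and $\delta=\min\{(P-S)/2,\ T-R,\ \underline v-P\}$. Then
\[
\frac{\delta}{2K^3q}\le\Lo^*(p/q)\le\Lo(p/q)\le\min\Big\{\frac{T-R}{q},\ \frac{\underline v-P}{q-1}\Big\}.
\]
In particular, both thresholds equal $(\underline v-P)/q$ up to factors depending only on the stage game.
\end{proposition}
\begin{proof}
Write $B=T-R$. Every SPE is an NE, which gives the middle inequality.

\emph{Upper bound.} Consider an NE with $\lambda>0$ and $n$-state machines. The common cycle length of the optimal lassos is a multiple of $q$. So $n\ge q$, and Lemma~\ref{lem:structure}(i) gives $\lambda\le(\underline v-P)/(q-1)$. It remains to prove $\lambda\le B/q$.

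Suppose first that the tails are nonempty, so that $n-1\ge q$. If the machines opened with the same action, Lemma~\ref{lem:structure}(iv) would keep both in their initial states forever, contrary to Lemma~\ref{lem:structure}(ii). So one machine opens with $C$. By Lemma~\ref{lem:structure}(iv), $M_C$ earns $R$ against it. If player $i$ faces this machine, then $\lambda q\le\lambda(n-1)\le v_i-R<B$.

Now suppose the tails are empty and, for a contradiction, that $\lambda>B/n$. Consider the poorer player, whose payoff is $u=\underline v<R$. Number the opponent's states $0,\dots,n-1$ along the optimal lasso. Let $r_j$ be the weight of its edge at $j$, which is $T$ at a $C$-state and $S$ at a $D$-state. Define
\[
h(y)=\sum_{j<y}(u-r_j),\qquad \Phi(y)=h(y)-\frac{B}{2n}\,y(n-y)\qquad(0\le y\le n).
\]
Since $\Phi(0)=\Phi(n)=0$, the minimum of $\Phi$ is attained at some $y\ge1$. Also $u-S>u-P\ge\lambda(n-1)>B(n-1)/n$. If $y-1$ were a $D$-state, we would have
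\[
\Phi(y)-\Phi(y-1)=u-S-\frac{B}{2n}(n-2y+1)>0.
\]
So $y-1$ is a $C$-state.

Change the optimal lasso by playing $C$ at $y-1$, and let $z=\mu(y-1,C)$. The new cycle runs from $z$ along the old cycle to $y-1$. Let $L$ be its length and $u'$ its mean. Since $u'\le u<R$, it contains a $D$-state, and so $L\ge2$. The new lasso plays $C$ both at that state and at $y-1$. By Lemma~\ref{lem:lasso}, a response with $n-e$ states earns $u'$, where
\[
\begin{array}{lll}
L=y-z,& e=n-y+1,&\text{if } z<y,\\
L=n-(z-y),& e=z-y+1,&\text{if } z\ge y.
\end{array}
\]
Equilibrium and the inequality $\Phi(y)\le\Phi(z)$ give
\[
\lambda eL\le L(u-u')=B+h(y)-h(z)\le\frac{B}{2n}\big[2n+(y-z)(n-y-z)\big].
\]
If $z<y$, the bracket equals $2eL+(L-2)(L-n)\le2eL$. If $z\ge y$, then $n=L+e-1$ and $y+z-n\le y\le L$. The bracket is then at most $2L+2(e-1)+(e-1)L\le2eL$. In both cases $\lambda\le B/n$, a contradiction. Hence $\lambda\le B/n\le B/q$.

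\emph{Lower bound.} Put $n=q$, $k=p$ and $l=q-p$. Since $\underline v>P$, we have $\min\{k,l\}>2n/K$. Note also that $K\ge3$.

Start with the word $D^lC^k$, indexed from $0$. For every $j\ge1$ with $2K^j\le\min\{k,l\}$, switch the letters at positions $l-K^j$ and $n-K^j$. The resulting word $w(k,l)$ still has $k$ letters $C$. Its switched letters $C$ are isolated. Its other runs of $C$ have distinct lengths, and if any letter was switched, these lengths exceed one.

Give player 2 the opposing reset machine for $w(k,l)$, started at $0$. Give player 1 the one for $w(l,k)$, started at $k$. Both have $m=0$. The two output sequences are complementary, so both players conform and the share is $p/q$. By symmetry, it suffices to check the conditions of Lemma~\ref{lem:reset}(ii), for every starting state, against $w=w(k,l)$.

Let $u$ be the conforming payoff and define $h$ as above, extended periodically. Both $u-S$ and $T-u$ exceed $P-S$. For $t\le l$, at most $t/K$ of the first $t$ letters were switched, so
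\[
h(t)\ge(u-S)t-\frac{(T-S)t}{K}\ge\frac{(P-S)t}{2}.
\]
For $l\le t\le n$, at most $(n-t)/K$ of the last $n-t$ letters were switched. Since $h(n)=0$, the same calculation gives $h(t)\ge(P-S)(n-t)/2$. Thus
\begin{equation}\label{eq:tent}
h(t)\ge\delta\min\{t,n-t\}\qquad(0\le t\le n).
\end{equation}
In particular $w$ has least period $n$, since a shorter period $d$ would give $h(d)=0$.

The loss from an attempt ending at $t$ is
\[
(t+1)(u-a_t)=\begin{cases}h(t)+u-P,&w_t=D,\\ h(t+1)+B,&w_t=C.\end{cases}
\]
By \eqref{eq:tent}, it is at least $\delta\min\{t+1,n-t\}$ for $t<n$, and at least $\delta$ for every $t$. Writing $e_t=\max\{n-t,1\}$, we obtain
\begin{equation}\label{eq:loss}
u-a_t\ge\frac{\delta e_t}{2n}\qquad(0\le t<2n).
\end{equation}

Consider an attempt by a response with $s<n$ states, ending at $t$. We claim that $t<2n$ and $n-s\le K^3e_t$. This is clear if $t\le s$. Otherwise take $d<n$ from Lemma~\ref{lem:reset}(i). We have $t<s+n$, because $w$ does not have period $d$.

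Let $j\ge1$ be least with $K^j>e_t$. Then $K^j\le Ke_t$ and $n-K^j<t$. If $2K^{j+1}>\min\{k,l\}$, then $n<K^{j+2}\le K^3e_t$, as claimed. Otherwise positions $n-K^{j+1}$ and $n-K^j$ were both switched. The run of $C$ between them, together with these two letters $D$, occurs only once in each period of $w$. It cannot lie within positions $s,\dots,t-1$, because shifting by $d$ would give another occurrence. Hence $n-s<K^{j+1}\le K^2e_t$, and the claim follows.

For $\lambda\le\delta/(2K^3n)$, inequality \eqref{eq:loss} now gives $a_t+\lambda(n-s)\le u$. It also gives $a_t\le u$ for all $t<n$. Lemma~\ref{lem:reset}(ii) applies from every starting state, so the pair is an SPE.

The last assertion follows because $\underline v-P\le T-S$, so $\delta$ is at least a fixed positive multiple of $\underline v-P$.
\end{proof}

\subsection{The last non-defection equilibria: $\lambda_3$ and $\lambda_4$}\label{sec:main}

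\begin{proof}[Proof of Proposition~\ref{prop:main}]
The lower bounds come from the two results of \citet{mj2026} quoted above, and from grim trigger at $\lambda=0$.

For the upper bounds, take an NE with $\lambda>0$ and payoff other than $(P,P)$. By Lemma~\ref{lem:structure}, its cycle is matching or opposing. If it is matching, Lemma~\ref{lem:cheap} gives
\[
\lambda\le\frac{u-b_{N,0}}{N+c-1}\le\frac{R-b_{N,0}}{N}=g(N)\le\lambda_2.
\]
If it is opposing, then $q\ge2$ and $\underline v\le(T+S)/2$, so Proposition~\ref{prop:opp} gives $\lambda\le\lalt$. This determines $\lambda_4$.

If the pair is an SPE, restart it after the play has entered its cycle. The result is an NE whose optimal lassos have empty tails. By Lemma~\ref{lem:cheap} they cannot be matching. So the cycle is opposing and $\lambda\le\lalt$, which determines $\lambda_3$.
\end{proof}

\subsection{How many payoffs survive the breakdown of the Folk Theorem}

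\citet[Proposition~3]{mj2026} show that only finitely many equilibrium payoffs remain at each positive cost. We can now count them as the cost vanishes.

\begin{proposition}[Number of equilibrium payoffs]\label{prop:count}
Fix the stage game. As $\lambda\to0$, the number of NE payoffs with $v_1=v_2$ is
\[
(1+o(1))\,\frac{29-24\ln2}{16\pi^2}\Big(\frac{R-P}{\lambda}\Big)^2.
\]
If $T+S\le2P$, there are no other NE payoffs, and $(P,P)$ is the only SPE payoff. If $T+S>2P$, the number of asymmetric NE payoffs and the number of SPE payoffs are both $\Theta(\lambda^{-2})$.
\end{proposition}
\begin{proof}
Apart from at most two points, the symmetric NE payoffs correspond to the shares with $\Lm(p/q)\ge\lambda$. Put $X=(R-P)/\lambda$ and $\Omega=\{(x,y):0<x\le y\le\varphi(x/y)\}$, and fix $\varepsilon\in(0,1)$.

By Proposition~\ref{prop:asym}(ii), all but a bounded number of the counted pairs $(p,q)$ lie in $(1+\varepsilon)X\Omega$. By Proposition~\ref{prop:asym}(iii), every coprime pair in $(1-\varepsilon)X\Omega$ is counted, unless $\min\{p,q-p\}$ is below a constant depending on $\varepsilon$. There are $O(X)$ such exceptions.

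We use the classical fact that coprime pairs have density $6/\pi^2$ in dilates of a bounded Jordan measurable region. The area of $\Omega$ is
\[
\frac12\int_0^1\varphi(\alpha)^2\,d\alpha=\frac12\Big(\frac1{24}+\frac9{16}-\frac{\ln2}{2}\Big)=\frac{29-24\ln2}{96}.
\]
Letting $\varepsilon\to0$ gives the formula.

Asymmetric NE payoffs and non-defection SPE payoffs come only from opposing cycles, as shown above. These require $\underline v>P$, which is impossible if $T+S\le2P$. Otherwise $\underline v-P$ is bounded away from zero for shares in some interval around $1/2$. Proposition~\ref{prop:opp} then supplies an SPE for every share in that interval with $q$ below a fixed multiple of $1/\lambda$. It also excludes every share with $q>(T-R)/\lambda$. Both counts have order $\lambda^{-2}$.
\end{proof}

\section{A Numerical Example and Future Directions}

For $(T,R,P,S)=(5,3,1,0)$, the earlier bounds were $1\le\lambda_3\le3/2$ and $1\le\lambda_4\le2$. Proposition~\ref{prop:main} gives $\lambda_3=\lambda_4=1$. Proposition~\ref{prop:match} is exact in this game for all shares with $p\le3$. Full cooperation survives up to $\lambda_2=1/3$, whereas cooperation in half of the periods survives only up to
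\[
\Lm(1/2)=\max_{N\ge1}\frac{N-3}{N(N+1)}=\frac1{14}.
\]

We have not determined every individual threshold exactly. For matching cycles with $(p-1)(R-P)>T-S$, the exact value remains open, as does the leading constant when $q-p$ stays bounded. For general opposing cycles our bounds differ by a factor depending on the stage game, and we do not know whether $\Lo^*$ and $\Lo$ always coincide. The constructions above suggest that these questions depend on the repeated subwords of the prescribed play, since repetitions let a response save states at little loss.

\end{document}
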